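# Exact Rates of the Spectral Projected Gradient Method for Robust Least Square Semidefinite Programming without Dual Attainment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spectral projected gradient method that Li, Ma and Pong proposed for the dual of a robust least square semidefinite program. The method combines a nonmonotone line search with a variable metric. We allow the metric to change arbitrarily, provided that its eigenvalues stay in a fixed compact subinterval of $(0,\infty)$, and we assume no constraint qualification. We show that the primal iterates converge to the robust solution whenever the primal problem is feasible, which answers a question of those authors.

Our main result concerns instances whose dual has no optimal solution; these include all infeasible instances. Each such instance has a rational exponent $\nu$ that depends only on the data. Along every run, the $t$th dual iterate has norm of exact order $t^{\nu}$, and the constraint violation has exact order $t^{\nu-1}$. The dual optimality gap in the feasible case, and the dual value in the infeasible case, have exact order $t^{2\nu-1}$. The instance is feasible, weakly infeasible or strongly infeasible according as $\nu<\frac12$, $\frac12<\nu<1$ or $\nu=1$. Every rational number in $(0,1]$ other than $\frac12$ occurs. The rates are asymptotic, and their constants may depend on the run.

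## 1 Introduction

Robust optimization protects a decision against errors in the data by imposing the constraints for all data in an uncertainty set [3]. This shrinks the feasible region, which may lose its strictly feasible points or become empty. It is therefore useful to know how an algorithm behaves when Lagrange multipliers, or even feasible points, fail to exist.

In this paper, we study this question for the problem

$$
v:=\inf\left\{\tfrac12\|X-G\|_F^2:\ \mathcal A(X)\le b\ \ \forall(\mathcal A,b)\in\Upsilon,\ \ \mathcal B(X)=h,\ \ X\succeq0\right\}.\tag{RSDP}
$$

Here $G\in\mathcal S^n$, the mappings $\mathcal A:\mathcal S^n\to\mathbb R^m$ and $\mathcal B:\mathcal S^n\to\mathbb R^p$ are linear, and

$$
\Upsilon=\Big\{(\mathcal A^{(0)},b^{(0)})+\sum_{k=1}^l\zeta_k(\mathcal A^{(k)},b^{(k)}):\ \|\zeta\|\le1\Big\}.
$$

We set $v=+\infty$ if (RSDP) is infeasible. Otherwise, $\bar X$ denotes its unique solution.

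Li, Ma and Pong [11] introduced this model for correlation stress testing. They solved its dual by a variant of the spectral projected gradient (SPG) method [4], in which each block of variables has its own step size. Their convergence theorem [11, Theorem 5.1] assumes the following condition.

**(CQ II)** For some index set $J$, the set $\{X\succeq0:(\mathcal B(X))_J=h_J\}$ is nonempty and compact.

Under this condition, the dual values stay bounded exactly when (RSDP) is feasible. If they stay bounded but the dual iterates have no cluster point, the theorem shows that cluster points of the primal iterates are feasible. Whether these points are optimal is left open in [11, Remark 5.1(2)]. Section 7 of [11] also asks for the rate of divergence on infeasible instances, and for a better understanding of a constant $\rho$ that measures infeasibility.

We answer these questions without (CQ II). On every feasible instance, the primal iterates converge to $\bar X$. On every instance whose dual has no solution, we determine the exact orders of the dual iterates, the dual values and the constraint violation (Theorem 4.1). The upper and lower bounds match at all sufficiently large iterations. They are governed by one exponent, which is read off from a penalty function of the instance. In particular, no step size rule within fixed safeguards can improve these orders, and none can worsen them. We also compute $\rho$.

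Several earlier results are close to ours. The dual approach to semidefinite least squares is developed in [13]. Primal convergence without multipliers is classical for Dykstra's algorithm [6]. Wei, Qi and Jiang [20] showed that a class of monotone descent methods produces minimizing sequences for convex functions even when the iterates are unbounded. The qualitative part of our theorem is in this spirit.

As for rates, Wang and Pong [19] analyzed a Dykstra-type dual method under a relative interior condition, which ensures dual attainment. The rates for variable metric methods in [5, 17] assume that a solution exists and restrict how the metric changes. For a small constant step size, the standard estimate behind [2, Theorem 3.1] gives one of our bounds on the dual value, but that argument relies on a fixed metric.

For unconstrained gradient descent on a convex function $f$ that is unbounded below, Hirai and Sakabe [9] proved that the gradients converge to the least-norm point of the closure of their range. Sakabe [16] obtained rates, also for Nesterov's method, when that point lies in $\operatorname{dom}f^*$. This hypothesis excludes the analogue of weak infeasibility, where the point is zero although $f$ is unbounded below. Liu, Ryu and Yin [12] used Douglas–Rachford splitting to identify infeasible conic programs, including weakly infeasible ones. We do not know of earlier matching bounds for a variable metric method when the dual has no solution.

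Our proof has two main ingredients. Lemma 4.3 shows that the progress of the method is nonincreasing up to a constant factor, however the metric changes. Lemma 4.4 prevents the iterates from escaping to infinity faster than their objective values require.

The paper proceeds as follows. Section 2 collects notation and standard facts. Section 3 defines the exponent of an instance. Section 4 describes the algorithm and proves the main theorem. Section 5 gives examples, and Section 6 concludes.

## 2 Notations and preliminaries

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, $\mathcal S^n_+$ for its positive semidefinite cone, and $\mathrm{SOC}_l$ for the second-order cone in $\mathbb R^{l+1}$. The projection onto a closed convex set $\Omega$ is $\Pr_\Omega$. If $\mathcal F$ is a closed convex cone with polar $\mathcal F^\circ$, then its normal cone at $z\in\mathcal F$ is $\{r\in\mathcal F^\circ:r^Tz=0\}$. Moreover,

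$$
\operatorname{dist}(y,\mathcal F^\circ)=\max\{z^Ty:\ z\in\mathcal F,\ \|z\|\le1\}.\tag{2.1}
$$

The letters $c$ and $C$ denote positive constants that do not depend on the running index and may change from line to line. We write $f_t\asymp g_t$ if $cg_t\le f_t\le Cg_t$ for all large $t$. The same notation is used for functions of a large real variable.

We shall use two standard results.

**Lemma 2.1.** (cf. [15, Corollary 37.3.2]) *Let $U$ and $W$ be nonempty closed convex sets in Euclidean spaces, one of them bounded. If $f$ is finite, continuous and convex-concave on $U\times W$, then $\inf_U\sup_Wf=\sup_W\inf_Uf$.*

**Lemma 2.2.** (cf. [8])

(i) *A set defined by a first-order formula in real polynomial equations and inequalities is semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.*

(ii) *A semialgebraic family of nonempty sets $E_s$, $0<s<s_0$, has a semialgebraic selection $s\mapsto y(s)\in E_s$.*

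(iii) *If $f:(0,s_0)\to\mathbb R$ is semialgebraic, then either $f(s)=0$ for all small $s$, or $f(s)/s^\lambda$ has a finite nonzero limit as $s\downarrow0$ for some rational $\lambda$. The analogous statement holds at $+\infty$.*

## 3 Duality and the exponent of an instance

In this section, we recall the dual problem and attach an exponent to each instance whose dual has no solution.

For $i=1,\dots,m$, let $\mathcal P_i(X)=(\mathcal A^{(k)}(X)_i)_{k=0}^l$ and $q_i=(b_i^{(k)})_{k=0}^l$. By [11, Proposition 3.1], the robust inequalities hold if and only if $\mathcal P_i(X)-q_i\in-\mathrm{SOC}_l$ for all $i$. Put $N=m(l+1)+p$ and

$$
\mathcal H=(\mathcal P_1,\dots,\mathcal P_m,\mathcal B),\qquad q=(q_1,\dots,q_m,h),\qquad \mathcal F=\mathrm{SOC}_l^m\times\mathbb R^p\subseteq\mathbb R^N.
$$

We allow $m=0$. Define

$$
\operatorname{res}(X)=\operatorname{dist}(\mathcal H(X)-q,\mathcal F^\circ),\qquad \Delta=\inf_{X\succeq0}\operatorname{res}(X).
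$$

A matrix $X\succeq0$ is feasible exactly when $\operatorname{res}(X)=0$. An infeasible instance is called *strongly infeasible* if $\Delta>0$, and *weakly infeasible* if $\Delta=0$.

The dual problem is

$$
\sup_{z\in\mathcal F}\theta(z),\qquad\text{where }\ \theta(z)=\min_{X\succeq0}\left\{\tfrac12\|X-G\|_F^2+z^T(\mathcal H(X)-q)\right\}.\tag{DSDP}
$$

As shown in [11, Section 4], the minimum is attained at $X(z)=\Pr_{\mathcal S^n_+}(G-\mathcal H^*(z))$, and

$$
\theta(z)=\tfrac12\|G\|_F^2-\tfrac12\|X(z)\|_F^2-q^Tz,\qquad \nabla\theta(z)=\mathcal H(X(z))-q.\tag{3.1}
$$

The function $\theta$ is concave, and $\nabla\theta$ is Lipschitz with some constant $L>0$. It follows from these formulas that

$$
\tfrac12\|X(z)-G\|_F^2=\theta(z)-\nabla\theta(z)^Tz,\qquad \operatorname{res}(X(z))=\operatorname{dist}(\nabla\theta(z),\mathcal F^\circ).\tag{3.2}
$$

Our rates are expressed through the penalty function

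$$
V(R)=\min_{X\succeq0}\left\{\tfrac12\|X-G\|_F^2+R\operatorname{res}(X)\right\},\qquad R\ge0.\tag{3.3}
$$

The first two parts of the next proposition are standard, and we include the short proofs.

**Proposition 3.1.** (Growth of the penalty function)

(i) *We have $V(R)=\max\{\theta(z):z\in\mathcal F,\ \|z\|\le R\}$. As $R\to\infty$, $V(R)\uparrow v$ and $V(R)/R\to\Delta$. In particular, $\sup_{\mathcal F}\theta=v$.*

(ii) *If (RSDP) is feasible, then $\|X(z)-\bar X\|_F^2\le2(v-\theta(z))$ for all $z\in\mathcal F$.*

(iii) *If (DSDP) has no solution, there is a unique nonzero rational number $\gamma\le1$ such that*

$$
v-V(R)\asymp R^\gamma\ \text{ if }v<\infty,\qquad V(R)\asymp R^\gamma\ \text{ if }v=\infty.
$$

*Moreover, $\gamma<0$ if and only if (RSDP) is feasible, and $\gamma=1$ if and only if it is strongly infeasible.*

*Proof.* The formula in (i) follows from (2.1) and Lemma 2.1. Clearly $V$ is nondecreasing and $V\le v$. If $V$ is bounded, then the minimizers in (3.3) are bounded and their residuals tend to zero. Any cluster point is then feasible, with objective value at most $\sup V$. Thus $V(R)\uparrow v$ in all cases. Also,

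$$
\Delta\le V(R)/R\le\|X-G\|_F^2/(2R)+\operatorname{res}(X)\qquad\text{for every }X\succeq0,
$$

which gives $V(R)/R\to\Delta$.

For (ii), strong convexity of the function minimized in the definition of $\theta$ gives

$$
\theta(z)+\tfrac12\|\bar X-X(z)\|_F^2\le\tfrac12\|\bar X-G\|_F^2+z^T(\mathcal H(\bar X)-q)\le v.
$$

Finally, $V$ is semialgebraic by Lemma 2.2(i). If (DSDP) has no solution, then $V(R)<v$ for all $R$. Part (iii) follows from (i) by applying Lemma 2.2(iii) to $v-V$ or to $V$. □

When (DSDP) has no solution, we define the *exponent* of the instance by

$$
\nu=\frac1{2-\gamma}\in(0,1]\setminus\{\tfrac12\}.\tag{3.4}
$$

We shall often use the identity $\gamma\nu=2\nu-1$.

## 4 Algorithm

We analyze the following method.

**Spectral projected gradient (SPG) method:**

1. **Start:** Choose $0<\beta,\sigma<1$, $0<\underline\eta\le\bar\eta$, an integer $M\ge1$ and $z^0\in\mathcal F$.

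2. **For** $t=0,1,\dots$

   (a) Choose any symmetric matrix $D_t$ with $\underline\eta I\preceq D_t\preceq\bar\eta I$. Let $d^t$ maximize $\nabla\theta(z^t)^Td-\frac12d^TD_t^{-1}d$ subject to $z^t+d\in\mathcal F$.

   (b) Let $\vartheta_t=\min\{\theta(z^i):(t+1-M)_+\le i\le t\}$. Let $\alpha_t$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
   $$\theta(z^t+\alpha d^t)\ge\vartheta_t+\sigma\alpha\nabla\theta(z^t)^Td^t,$$
   and set $z^{t+1}=z^t+\alpha_td^t$.

The method of [11] is the special case in which $D_t$ is a multiple of the identity on each factor of $\mathcal F$, the multiples being safeguarded Barzilai–Borwein quotients. Its first step uses $D_0=I$, which is covered by enlarging $[\underline\eta,\bar\eta]$ if necessary.

Throughout this section, we write

$$
X^t=X(z^t),\qquad a_t=\nabla\theta(z^t)^Td^t,\qquad w^t=D_t^{-1}d^t,\qquad \underline\alpha=\min\Big\{1,\frac{2\beta(1-\sigma)}{L\bar\eta}\Big\}.
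$$

### 4.1 Preparatory estimates

We begin with routine estimates for one iteration.

**Lemma 4.1.** *The method is well defined. For all $t\ge0$ and $y\in\mathcal F$,*

$$
\|d^t\|^2\le\bar\eta a_t,\qquad \underline\eta\|w^t\|^2\le a_t,\qquad \operatorname{res}(X^t)\le\|w^t\|\le\|d^t\|/\underline\eta,\tag{4.1}
$$

$$
|(\nabla\theta(z^t)-w^t)^Tz^t|\le a_t,\qquad \theta(y)\le\theta(z^t)+a_t+(w^t)^T(y-z^t),\tag{4.2}
$$

$$
\theta(z^t+\underline\alpha d^t)\ge\theta(z^t)+\sigma\underline\alpha a_t,\qquad \theta(z^{t+1})\ge\vartheta_t+\sigma\underline\alpha a_t,\tag{4.3}
$$

$$
-\tfrac12L\bar\eta\,a_t\le\theta(z^{t+1})-\theta(z^t)\le a_t.\tag{4.4}
$$

*Proof.* By the optimality condition in step (a), the vector $r=\nabla\theta(z^t)-w^t$ satisfies $r\in\mathcal F^\circ$ and $r^T(z^t+d^t)=0$. Hence

$$
0\le-r^Tz^t=r^Td^t=a_t-(w^t)^Td^t\le a_t.
$$

Together with (3.2) and the bounds on $D_t$, this proves (4.1) and the first part of (4.2). The second part follows from

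$$
\theta(y)-\theta(z^t)\le(w^t)^T(y-z^t)+r^Ty-r^Tz^t
$$

and $r^Ty\le0$.

For $0\le\alpha\le1$, the Lipschitz continuity of $\nabla\theta$, concavity and (4.1) give

$$
\alpha\big(1-\tfrac12L\bar\eta\alpha\big)a_t\le\theta(z^t+\alpha d^t)-\theta(z^t)\le\alpha a_t.
$$

Thus the test in step (b) holds whenever $\alpha\le2(1-\sigma)/(L\bar\eta)$, even with $\theta(z^t)$ in place of $\vartheta_t$. Hence $\alpha_t\ge\underline\alpha$, and (4.3) and (4.4) follow. □

For $\Lambda\ge1$, let $\mathcal E_\Lambda$ be the set of triples $(x,e,u)\in\mathcal F\times\mathbb R_+\times\mathbb R^N$ such that

$$
\|u\|\le\Lambda e\quad\text{and}\quad\theta(y)\le\theta(x)+\Lambda e^2+u^T(y-x)\quad\forall y\in\mathcal F.\tag{4.5}
$$

This set is semialgebraic. The next lemma extracts a monotone subsequence that satisfies conditions of the kind used in [1].

**Lemma 4.2.** (A monotone subsequence) *There are a constant $\Lambda\ge1$ and indices $t_k$, $k\ge0$, with $(k-1)M<t_k\le kM$, such that the values $\theta(x^k)$ at $x^k=z^{t_k}$ are nondecreasing and the following holds. Put*

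$$
e_k=\sqrt{\theta(x^{k+1})-\theta(x^k)},\qquad u^k=w^{t_k}.
$$

*Then $(z^t,\sqrt{a_t},w^t)\in\mathcal E_\Lambda$ for all $t$. For all $k$,*

$$
(x^k,e_k,u^k)\in\mathcal E_\Lambda,\qquad\|x^{k+1}-x^k\|\le\Lambda e_k,\tag{4.6}
$$

*and, whenever $t_k\le t<t_{k+1}$,*

$$
a_t\le\Lambda e_k^2,\qquad\|z^t-x^k\|\le\Lambda e_k,\qquad0\le\theta(z^t)-\theta(x^k)\le\Lambda e_k^2.\tag{4.7}
$$

*Proof.* By (4.3), the sequence $\{\vartheta_t\}$ is nondecreasing. Let $t_k$ attain the minimum that defines $\vartheta_{kM}$. Then $\theta(z^t)\ge\theta(x^k)$ for all $t\ge t_k$, and $t_{k+1}-t_k\le2M$.

Fix $k$ and put $j=t_{k+1}-1\ge kM$. By (4.3),

$$
e_k^2\ge\sigma\underline\alpha a_j.\tag{4.8}
$$

Choose $i\in\{t_k,\dots,j\}$ with $a_i$ largest, and let $y=z^i+\underline\alpha d^i\in\mathcal F$. Then $\|y-z^j\|\le2M\sqrt{\bar\eta a_i}$ by (4.1). Using (4.3) at iteration $i$, and (4.1), (4.2) and (4.4) at iteration $j$, we obtain

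$$
\theta(x^k)+\sigma\underline\alpha a_i\le\theta(y)\le\theta(x^{k+1})+\big(1+\tfrac12L\bar\eta\big)a_j+2M\sqrt{\bar\eta a_ia_j/\underline\eta}.
$$

With (4.8), this gives $a_i\le C(e_k^2+e_k\sqrt{a_i})$, and so $a_i\le Ce_k^2$. For $\Lambda$ large enough, all the assertions now follow from (4.1), (4.2) and (4.4), summed over at most $2M$ iterations where needed. □

We keep this notation and this value of $\Lambda$ for the rest of the section.

The next lemma is what turns estimates of averages into estimates at every iteration. Its proof shows that a large increase in $e_k$ would force many well-separated vectors into one ball. The use of finite dimension is inspired by length estimates for steepest descent and self-contracted curves [14, 7].

**Lemma 4.3.** (The progress is almost nonincreasing) *There is a constant $\Gamma$, depending only on $\Lambda$ and $N$, such that $e_j\le\Gamma e_k$ whenever $k\le j$.*

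*Proof.* Fix $j$. We may assume that $e_j>0$. For $0\le k\le j$, define

$$
\ell_k=\sum_{i=k}^je_i,\qquad g_k=\sum_{i=k}^je_i^2=\theta(x^{j+1})-\theta(x^k),\qquad S_k=\frac{g_k}{\ell_k}>0.
$$

Then $S_j=e_j$ and $\|x^{j+1}-x^k\|\le\Lambda\ell_k$. Applying (4.5) to $(x^k,e_k,u^k)$ with $y=x^{j+1}$ gives $g_k\le\Lambda e_k^2+\Lambda^2e_k\ell_k$. Since $e_k\le\ell_k$,

$$
S_k\le2\Lambda^2e_k.\tag{4.9}
$$

Put $\epsilon=1/(16\Lambda^2)$, and let $Q\ge0$ be the largest integer such that $\min_kS_k\le\epsilon^Qe_j$. We shall bound $Q$.

For $i=1,\dots,Q$, let $k_i$ be the largest $k$ with $S_k\le\epsilon^ie_j$. Then $k_i<j$ and $S_{k_i+1}>\epsilon^ie_j\ge S_{k_i}$. Now observe that

$$
S_k=\Big(1-\frac{e_k}{\ell_k}\Big)S_{k+1}+\frac{e_k}{\ell_k}\,e_k\qquad(k<j).
$$

For $k=k_i$, this convex combination forces $e_k\le S_k\le\epsilon e_j\le\epsilon\ell_k$. In particular, the weight of $S_{k+1}$ is at least $\frac12$, and $\Lambda e_k^2\le\Lambda\epsilon S_k\ell_k$. Hence

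$$
\tfrac12\epsilon^ie_j\le S_{k_i}\le\epsilon^ie_j,\qquad e_{k_i}\le S_{k_i},\qquad\Lambda e_{k_i}^2\le\tfrac12g_{k_i}.\tag{4.10}
$$

It also follows that $k_1>k_2>\dots>k_Q$. Define

$$
y^i=\frac{x^{j+1}-x^{k_i}}{\ell_{k_i}},\qquad \xi^i=\frac{u^{k_i}}{S_{k_i}}.
$$

Both vectors have norm at most $\Lambda$. Applying (4.5) at $x^{k_i}$ with $y=x^{j+1}$ and using (4.10), we get

$$
(\xi^i)^Ty^i\ge\tfrac12.
$$

Next, let $i'>i$, and write $k=k_i$ and $k'=k_{i'}<k$. Applying (4.5) at $x^k$ with $y=x^{k'}$ gives

$$
g_k-g_{k'}\le\tfrac12g_k+S_k(\xi^i)^T(\ell_ky^i-\ell_{k'}y^{i'}).
$$

Therefore $S_k\ell_{k'}(\xi^i)^Ty^{i'}\le g_{k'}+\Lambda^2g_k\le2\Lambda^2g_{k'}$. By (4.10),

$$
(\xi^i)^Ty^{i'}\le2\Lambda^2S_{k'}/S_k\le4\Lambda^2\epsilon=\tfrac14.
$$

Consequently, $\|y^i-y^{i'}\|\ge1/(4\Lambda)$.

The open balls of radius $1/(8\Lambda)$ centered at $y^1,\dots,y^Q$ are thus disjoint, and they lie in a ball of radius $\Lambda+1/(8\Lambda)$. Comparing volumes gives $Q\le(1+8\Lambda^2)^N$. By (4.9) and the choice of $Q$, we have $2\Lambda^2e_k\ge S_k>\epsilon^{Q+1}e_j$ for all $k\le j$. This proves the lemma. □

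Averaging Lemma 4.3 over the indices from $\lfloor k/2\rfloor$ to $k$ gives, for $k\ge1$,

$$
e_k^2\le\frac{2\Gamma^2}{k}\big(\theta(x^{k+1})-\theta(x^{\lfloor k/2\rfloor})\big).\tag{4.11}
$$

Also, (4.6) and the Cauchy–Schwarz inequality give

$$
\|x^k-x^0\|\le\Lambda\sqrt{k\,(\theta(x^k)-\theta(x^0))}.\tag{4.12}
$$

For feasible instances, (4.12) is too weak, and we need one more lemma. Suppose that (RSDP) is feasible and (DSDP) has no solution, and put $\kappa=-1/\gamma>0$. By Proposition 3.1, for every small $s>0$ there is $y_s\in\mathcal F$ with

$$
\theta(y_s)\ge v-s/2,\qquad\|y_s\|\le Cs^{-\kappa}.\tag{4.13}
$$

We show that a nearly stationary point with gap $s$ cannot be much farther from the origin than this. As in the proof of the Kurdyka–Łojasiewicz inequality [10], we argue along a semialgebraic curve. Here the curve tends to infinity.

**Lemma 4.4.** (Nearly stationary points at infinity) *Suppose that (RSDP) is feasible and (DSDP) has no solution. For each $K>0$, there are $s_0,c,C>0$ with the following property. If $(x,e,u)\in\mathcal E_\Lambda$, $s:=v-\theta(x)\le s_0$ and $e(1+\|x\|)\le Ks$, then*

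$$
u^Tx\ge cs\qquad\text{and}\qquad1+\|x\|\le Cs^{-\kappa}.
$$

*Proof.* For $s>0$, let $E_s$ be the set of triples in $\mathcal E_\Lambda$ with $v-\theta(x)=s$ and $e(1+\|x\|)\le Ks$. If $E_s$ is empty for all small $s$, there is nothing to prove. By Lemma 2.2(i), we may therefore assume that it is nonempty for all small $s$. On $E_s$, we have

$$
e\le Ks,\qquad\|u\|(1+\|x\|)\le\Lambda Ks.\tag{4.14}
$$

Thus $\psi(s)=\inf_{E_s}u^Tx/s$ is finite and semialgebraic. By Lemma 2.2(ii), there is a semialgebraic curve $(x(s),e(s),u(s))\in E_s$ with $u(s)^Tx(s)/s\le\psi(s)+s$.

Since $\theta(x(s))\to v$ and (DSDP) has no solution, $\|x(s)\|\to\infty$ as $s\downarrow0$. Applying Lemma 2.2(iii) to each coordinate, we find $\lambda>0$ such that $s^\lambda x(s)$ has a finite nonzero limit. Hence

$$
x(s/2)-x(s)=(2^\lambda-1)x(s)+o(\|x(s)\|).
$$

Take $y=x(s/2)$ in (4.5) and use (4.14). This gives

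$$
s/2\le\Lambda K^2s^2+(2^\lambda-1)\,u(s)^Tx(s)+o(s).
$$

Therefore $\liminf_{s\downarrow0}\psi(s)>0$, which proves the first inequality.

Now take any $(x,e,u)\in E_s$ with $s$ small, and put $y=y_s$ in (4.5). Since $u^Tx\ge0$, (4.13) and (4.14) yield

$$
\frac s2\le\Lambda K^2s^2+\frac{\Lambda Ks}{1+\|x\|}\,Cs^{-\kappa}.
$$

The second inequality follows. □

### 4.2 Convergence and exact rates

We can now prove the main theorem. It requires no constraint qualification.

**Theorem 4.1.** (Convergence and exact rates of the SPG method) *Let $\{z^t\}$ be generated by the SPG method, with any starting point and any admissible matrices $D_t$.*

(i) *We have $\theta(z^t)\to v$. If (RSDP) is feasible, then $X^t\to\bar X$ and $\sqrt t\,\|d^t\|\to0$.*

(ii) *Suppose that (DSDP) has no solution, and let $\nu$ be the exponent (3.4). Then*

$$
\|z^t\|\asymp t^\nu,\qquad\|d^t\|\asymp\operatorname{res}(X^t)\asymp t^{\nu-1}.
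$$

*Moreover, the following statements hold.*

(a) *If (RSDP) is feasible, then $0<\nu<\frac12$ and*

$$
v-\theta(z^t)\asymp v-\tfrac12\|X^t-G\|_F^2\asymp t^{2\nu-1}.
$$

*In addition, $ct^{2\nu-1}\le\|X^t-\bar X\|_F\le Ct^{\nu-1/2}$ for all large $t$.*

(b) *If (RSDP) is weakly infeasible, then $\frac12<\nu<1$ and*

$$
\theta(z^t)\asymp\|X^t\|_F^2\asymp t^{2\nu-1}.
$$

(c) *If (RSDP) is strongly infeasible, then $\nu=1$ and $\theta(z^t)\asymp t$. Every cluster point $\hat z$ of $\{z^t/\|z^t\|\}$ is a certificate of infeasibility:*

$$
\hat z\in\mathcal F,\qquad\mathcal H^*(\hat z)\succeq0,\qquad q^T\hat z<0.
$$

*Proof.* We first prove (i). Let $\bar\theta=\lim_k\theta(x^k)\le v$. If $\bar\theta=\infty$, then $v=\infty$. If $\bar\theta<\infty$, then $\sqrt k\,e_k\to0$ by (4.11), and $\|x^k\|=O(\sqrt k)$ by (4.12). Passing to the limit in

$$
\theta(y)\le\theta(x^k)+\Lambda e_k^2+\Lambda e_k\|y-x^k\|\qquad(y\in\mathcal F)\tag{4.15}
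$$

shows that $\sup_{\mathcal F}\theta\le\bar\theta$. Thus $\bar\theta=v$ in both cases, and $\theta(z^t)\to v$ by (4.7). When (RSDP) is feasible, Proposition 3.1(ii) gives $X^t\to\bar X$. In that case, (4.1), (4.7) and $\sqrt k\,e_k\to0$ also give $\sqrt t\,\|d^t\|\to0$.

We turn to (ii). The ranges of $\nu$ follow from Proposition 3.1(iii). Since $\theta(x^k)\to v$ and (DSDP) has no solution, $\|x^k\|\to\infty$. In Steps 1 and 2, we show that

$$
\|x^k\|\asymp k^\nu,\qquad e_k=O(k^{\nu-1}),\qquad
\begin{cases}\theta(x^k)\asymp k^{2\nu-1}&\text{if }v=\infty,\\ v-\theta(x^k)\asymp k^{2\nu-1}&\text{if }v<\infty.\end{cases}\tag{4.16}
$$

All inequalities below are for large values of the index.

*Step 1: proof of (4.16) when $v=\infty$.* By (4.12), $\|x^k\|\le C\sqrt{k\theta(x^k)}$. Hence

$$
\theta(x^k)\le V(\|x^k\|)\le C\big(k\theta(x^k)\big)^{\gamma/2}.
$$

This gives $\theta(x^k)=O(k^{2\nu-1})$, and then $\|x^k\|=O(k^\nu)$. By (4.11), $e_k=O(k^{\nu-1})$.

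Since $V(Kk^\nu)\ge cK^\gamma k^{2\nu-1}$, we can fix $K$ so large that $V(Kk^\nu)\ge\theta(x^k)+k^{2\nu-1}$. In (4.15), take a point $y\in\mathcal F$ with $\|y\|\le Kk^\nu$ and $\theta(y)=V(Kk^\nu)$. We obtain

$$
k^{2\nu-1}\le\Lambda e_k^2+Ce_kk^\nu.
$$

As $e_k^2=o(k^{2\nu-1})$, it follows that $e_k\ge ck^{\nu-1}$. Summing the squares gives $\theta(x^k)\ge ck^{2\nu-1}$, because $\nu>\frac12$. Finally, $\theta(x^k)\le C\|x^k\|^\gamma$ gives $\|x^k\|\ge ck^\nu$.

*Step 2: proof of (4.16) when $v<\infty$.* Put $s_k=v-\theta(x^k)>0$ and $R_k=1+\|x^k\|$. Then

$$
s_k\to0,\qquad s_{k+1}=s_k-e_k^2,\qquad R_{k+1}\le R_k+\Lambda e_k.
$$

We claim that $\{R_ks_k^\kappa\}$ is bounded. Let $K=\Lambda/\kappa$. If $e_kR_k>Ks_k$, then $\Lambda e_k\le\kappa R_ke_k^2/s_k$, and so

$$
R_{k+1}s_{k+1}^\kappa\le R_ks_k^\kappa\Big(1+\frac{\kappa e_k^2}{s_k}\Big)\Big(1-\frac{e_k^2}{s_k}\Big)^\kappa\le R_ks_k^\kappa.
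$$

If $e_kR_k\le Ks_k$, then Lemma 4.4 gives $R_ks_k^\kappa\le C$, and so $R_{k+1}s_{k+1}^\kappa\le C+\Lambda e_ks_k^\kappa$. This last quantity is bounded independently of $k$. The claim follows.

Now take $y=y_{s_k}$ in (4.15). By (4.13) and the claim,

$$
s_k/2\le\Lambda e_k^2+Ce_ks_k^{-\kappa}\le Ce_ks_k^{-\kappa}.
$$

Thus $s_k-s_{k+1}\ge cs_k^{2+2\kappa}$. By convexity of $s\mapsto s^{-1-2\kappa}$,

$$
s_{k+1}^{-1-2\kappa}-s_k^{-1-2\kappa}\ge(1+2\kappa)s_k^{-2-2\kappa}(s_k-s_{k+1})\ge c.
$$

Hence $s_k=O(k^{-1/(1+2\kappa)})=O(k^{2\nu-1})$. By (4.11), $e_k=O(k^{\nu-1})$, and summing (4.6) gives $\|x^k\|=O(k^\nu)$. On the other hand,

$$
s_k\ge v-V(\|x^k\|)\ge c\|x^k\|^\gamma.
$$

Since $\gamma<0$, the upper bound on $\|x^k\|$ now yields $s_k\ge ck^{2\nu-1}$. In the same way, the upper bound on $s_k$ yields $\|x^k\|\ge ck^\nu$.

*Step 3: passage to the whole sequence.* For $t_k\le t<t_{k+1}$, we have $t\asymp k$. By (4.7) and (4.16),

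$$
\|z^t-x^k\|=O(k^{\nu-1}),\qquad \theta(z^t)-\theta(x^k)=O(k^{2\nu-2}),\qquad a_t=O(t^{2\nu-2}).
$$

This proves the stated orders of $\|z^t\|$ and of $\theta(z^t)$ or $v-\theta(z^t)$. By (4.1), each of $\|d^t\|$, $\|w^t\|$ and $\operatorname{res}(X^t)$ is $O(t^{\nu-1})$. By (4.2),

$$
|\nabla\theta(z^t)^Tz^t|=O(t^{2\nu-1}).\tag{4.17}
$$

In view of (4.1), the lower bound on $\|d^t\|$ will follow from the one on $\operatorname{res}(X^t)$.

*Step 4: the primal estimates when $v<\infty$.* By Step 3, $\sqrt{a_t}(1+\|z^t\|)=O(v-\theta(z^t))$. Hence Lemma 4.4 applies to $(z^t,\sqrt{a_t},w^t)$ and gives $(w^t)^Tz^t\ge ct^{2\nu-1}$. With (4.2) and (4.17), we conclude that

$$
\nabla\theta(z^t)^Tz^t\asymp t^{2\nu-1}.
$$

By (2.1) and (3.2), this quantity is at most $\|z^t\|\operatorname{res}(X^t)$. Thus $\operatorname{res}(X^t)\ge ct^{\nu-1}$. Also, by (3.2),

$$
v-\tfrac12\|X^t-G\|_F^2=v-\theta(z^t)+\nabla\theta(z^t)^Tz^t\asymp t^{2\nu-1}.
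$$

By convexity, the left side is at most $\|\bar X-G\|_F\|X^t-\bar X\|_F$. This gives the lower bound on $\|X^t-\bar X\|_F$. The upper bound follows from Proposition 3.1(ii).

*Step 5: the primal estimates when $v=\infty$.* By (3.2) and (4.17), $\|X^t-G\|_F^2=O(t^{2\nu-1})$. For every fixed $K>0$, (3.3) gives

$$
cK^\gamma t^{2\nu-1}\le V(Kt^\nu)\le\tfrac12\|X^t-G\|_F^2+Kt^\nu\operatorname{res}(X^t),\tag{4.18}
$$

where $c$ does not depend on $K$. Taking $K$ large shows that $\operatorname{res}(X^t)\ge ct^{\nu-1}$.

In the weakly infeasible case, $\gamma<1$. Taking $K$ small in (4.18) and using $\operatorname{res}(X^t)=O(t^{\nu-1})$, we obtain $\|X^t-G\|_F^2\ge ct^{2\nu-1}$. This proves (b).

In the strongly infeasible case, $\theta(z^t)\asymp t\asymp\|z^t\|$. By (3.1), $q^Tz^t\le-c\|z^t\|$, and so $q^T\hat z<0$. Clearly $\hat z\in\mathcal F$. Since $\|X^t\|_F=O(\sqrt t)$, we have $X^t/\|z^t\|\to0$. The continuity and positive homogeneity of the projection then give $\Pr_{\mathcal S^n_+}(-\mathcal H^*(\hat z))=0$, that is, $\mathcal H^*(\hat z)\succeq0$. This proves (c). □

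The dual of an infeasible instance never has a solution, so the theorem has the following consequence.

**Corollary 4.1.** (Asymptotic tests for feasibility) *For every run of the SPG method, $\sqrt t\,\|d^t\|$ tends to $0$ if (RSDP) is feasible, and to $+\infty$ otherwise. Moreover, $\|d^t\|\to0$ if and only if (RSDP) is not strongly infeasible.*

**Remark 4.1.** (Comments on Theorem 4.1)

(1) Part (i) removes (CQ II) from [11, Theorem 5.1] and settles [11, Remark 5.1(2)].

(2) Under (CQ II), each set $\{X\succeq0:\|(\mathcal B(X))_J-h_J\|\le R\}$ has trivial recession cone and is therefore compact. Hence $\Delta$ is attained and weak infeasibility cannot occur. In the setting of [11], the rate of divergence is thus always exactly linear.

(3) The exponent is the same for all runs, but the constants, and the iteration from which the bounds hold, may depend on the run. Our bound on $\Gamma$ is doubly exponential in $N$. Corollary 4.1 is therefore not a finite stopping rule.

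We close this section by computing the constant $\rho$ of [11, Proposition 5.1]. It is the square of the infimum below with $\eta=\underline\eta$, so $\rho=\underline\eta^2\Delta^2$. The identity is a constrained counterpart of the duality for least-norm gradients in [9].

**Proposition 4.1.** *For every $\eta>0$,*

$$
\inf_{z\in\mathcal F}\|z-\Pr\nolimits_{\mathcal F}(z+\eta\nabla\theta(z))\|=\eta\Delta.
$$

*Moreover, the SPG method satisfies $\theta(z^t)\ge\theta(z^0)+\sigma\underline\alpha\,\underline\eta\Delta^2\lfloor t/M\rfloor$ for all $t$.*

*Proof.* Applying (4.1) at an arbitrary point of $\mathcal F$ with the matrix $\eta I$ shows that the infimum is at least $\eta\Delta$.

Conversely, for $\epsilon>0$, let $z_\epsilon$ maximize $\theta(z)-\frac\epsilon2\|z\|^2$ over $\mathcal F$. Then $\nabla\theta(z_\epsilon)-\epsilon z_\epsilon$ is normal to $\mathcal F$ at $z_\epsilon$. Since the projection is nonexpansive, the infimum is at most $\eta\epsilon\|z_\epsilon\|$. For any $X\succeq0$, concavity and $\theta(0)\ge0$ give

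$$
\epsilon\|z_\epsilon\|^2=\nabla\theta(z_\epsilon)^Tz_\epsilon\le\theta(z_\epsilon)\le\tfrac12\|X-G\|_F^2+\|z_\epsilon\|\operatorname{res}(X).
$$

Multiplying by $\epsilon$ shows that $\limsup_{\epsilon\downarrow0}\epsilon\|z_\epsilon\|\le\operatorname{res}(X)$. Taking the infimum over $X$ proves the identity.

Finally, (4.1) gives $a_t\ge\underline\eta\Delta^2$. The last assertion follows by summing (4.8), since $\theta(z^t)\ge\theta(x^k)$ for $t\ge kM$. □

## 5 Examples

In this section, we compute the exponent for several instances. They have only equality constraints. Adding the vacuous uncertain inequality $0\le0$ changes neither $V$ nor the matrices $X(z)$.

The first example shows that dual nonattainment already arises in small stress tests satisfying (CQ II).

**Example 5.1.** (A perfectly correlated pair) Let $n=3$, impose $X_{11}=X_{22}=X_{33}=X_{12}=1$, and take

$$
G=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\end{pmatrix}.
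$$

If $X\succeq0$ and $\varepsilon=\operatorname{res}(X)$, then

$$
(X_{13}-X_{23})^2\le(X_{11}+X_{22}-2X_{12})X_{33}\le4\varepsilon(1+\varepsilon).
$$

Hence

$$
\tfrac12\|X-G\|_F^2\ge2-2(X_{13}-X_{23})\ge2-4\sqrt\varepsilon-4\varepsilon.
$$

The feasible matrix with $X_{13}=X_{23}=0$ has objective value $2$. Thus $v=2$ and $v-V(R)=O(1/R)$.

The Gram matrix of $(\cos\tau,\sin\tau)$, $(\cos\tau,-\sin\tau)$ and $(0,1)$ has objective value $2-4\tau+O(\tau^2)$ and residual at most $2\tau^2$. Taking $\tau=1/R$ shows that $v-V(R)\asymp1/R$. So the dual has no solution and $\nu=\frac13$. Every run satisfies $\operatorname{res}(X^t)\asymp t^{-2/3}$.

The next example shows that neither bound on the primal error in Theorem 4.1(ii)(a) can be improved in general.

**Example 5.2.** (Sharpness of the primal error bounds) Let $n=2$, impose $X_{22}=0$, and take

$$
G=\begin{pmatrix}g&1\\1&0\end{pmatrix},\qquad g\in\{0,1\}.
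$$

Then $\bar X=\operatorname{Diag}(g,0)$, $v=1$, and $\theta$ is nondecreasing. For $z>0$, the matrix $G-\mathcal H^*(z)$ has exactly one positive eigenvalue $\lambda$. It satisfies $(\lambda-g)(\lambda+z)=1$ and has eigenvector $(1,\lambda-g)$. Hence, as $z\to\infty$,

$$
v-\theta(z)=\tfrac12(\lambda^2-g^2),\qquad\|X(z)-\bar X\|_F\asymp\lambda-g\asymp1/z.
$$

For $g=0$, we get $\nu=\frac14$ and $\|X^t-\bar X\|_F\asymp t^{-1/4}=t^{\nu-1/2}$. For $g=1$, we get $\nu=\frac13$ and $\|X^t-\bar X\|_F\asymp t^{-1/3}=t^{2\nu-1}$.

Finally, we determine which exponents occur. The construction uses a chain of constraints in the spirit of Sturm's example [18, Example 2].

**Proposition 5.1.** (Every admissible exponent occurs) *Each rational number in $(0,1]\setminus\{\frac12\}$ is the exponent of an instance of (RSDP). Each one below $\frac12$ is the exponent of an instance satisfying (CQ II).*

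*Proof.* The constraint $X=-1$ in $\mathcal S^1$ gives $\nu=1$. For the other values, fix integers $0<j<k$ and put $\omega=j/k$. Index the matrices in $\mathcal S^{k+1}$ by $0,\dots,k$, and consider the constraints

$$
X_{ii}=X_{i-1,i+1}\quad(1\le i\le k-1),\qquad X_{kk}=0.\tag{5.1}
$$

Let $\varepsilon(X)$ be the Euclidean norm of their residuals. We claim that

$$
X_{jj}\le C\|X\|_F^{1-\omega}\varepsilon(X)^\omega\qquad\forall X\succeq0.\tag{5.2}
$$

To see this, take $\varepsilon>\varepsilon(X)$ and put $y_i=X_{ii}+\varepsilon$. For $1\le i\le k-1$,

$$
y_i\le\sqrt{X_{i-1,i-1}X_{i+1,i+1}}+2\varepsilon\le2\sqrt{y_{i-1}y_{i+1}}.
$$

Thus the sequence $\log y_i+i^2\log2$ is convex, and so $y_j\le Cy_0^{1-\omega}y_k^\omega$. Now use $y_k\le2\varepsilon$, let $\varepsilon\downarrow\varepsilon(X)$, and note that $\varepsilon(X)\le C\|X\|_F$. This proves (5.2).

For $x>0$ and $0<\tau\le1$, let $Y$ be the matrix with entries $Y_{ii'}=x\tau^{(i+i')/2}$. It is positive semidefinite of rank one, and

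$$
Y_{jj}=x\tau^j,\qquad\varepsilon(Y)=x\tau^k,\qquad\|Y\|_F=\operatorname{tr}Y\le(k+1)x.
$$

First, impose (5.1), and let $G$ be the matrix whose only nonzero entry is $G_{jj}=1$. By (5.2), $\bar X=0$ and $v=\frac12$. Hence

$$
v-V(R)=\max_{X\succeq0}\left\{X_{jj}-\tfrac12\|X\|_F^2-R\varepsilon(X)\right\}.
$$

By (5.2) and Young's inequality, $X_{jj}\le R\varepsilon(X)+CR^{-\omega/(1-\omega)}\|X\|_F$. So the maximum is $O(R^{-2\omega/(1-\omega)})$. The matrix $Y$ attains this order when $\tau=(2R)^{-1/(k-j)}$ and $x=c\tau^j$ with $c$ small. Thus the dual has no solution, $\gamma=-2\omega/(1-\omega)$ and $\nu=(1-\omega)/2$.

To obtain (CQ II), append one row and column, give $G$ the new diagonal entry $1$, and also impose $\operatorname{tr}X=1$. The optimal value is still $\frac12$. The upper bound on $v-V(R)$ persists, because the new objective and residual dominate those of the leading block. The lower bound persists on replacing $Y$ by $\operatorname{Diag}(Y,1-\operatorname{tr}Y)$, which increases the objective by only $O(x^2)$.

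Second, take $G=0$ in $\mathcal S^{k+1}$, and impose (5.1) together with $X_{jj}=1$. This instance is infeasible by (5.2). The matrix $Y$ with $\tau=R^{-1/(k+j)}$ and $x=\tau^{-j}$ gives $V(R)=O(R^{2\omega/(1+\omega)})$.

For the reverse bound, let $X\succeq0$. If $X_{jj}\le\frac12$, then $R\operatorname{res}(X)\ge R/2$. Otherwise, the weighted arithmetic-geometric mean inequality and (5.2) give

$$
\|X\|_F^2+R\varepsilon(X)\ge R^{\frac{2\omega}{1+\omega}}\big(\|X\|_F^{1-\omega}\varepsilon(X)^\omega\big)^{\frac2{1+\omega}}\ge cR^{\frac{2\omega}{1+\omega}}.
$$

Hence $\gamma=2\omega/(1+\omega)$ and $\nu=(1+\omega)/2$. Since $\omega$ is an arbitrary rational number in $(0,1)$, the proof is complete. □

## 6 Conclusion and future research

We have analyzed the SPG method for the dual of (RSDP) without a constraint qualification, for arbitrary scaling matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$. The primal iterates converge to the solution on every feasible instance. When the dual has no solution, one rational exponent determines the exact orders of the dual iterates, the dual values and the constraint violation. The same exponent distinguishes feasibility, weak infeasibility and strong infeasibility.

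Three questions remain. The first is whether the constant in Lemma 4.3 can be made substantially smaller. The second is whether $\|X^t-\bar X\|_F$ has an exact order that is independent of the run when the instance is feasible and the dual has no solution; Examples 5.2 and Theorem 4.1 give only its sharp range. The third is how far the rates can be improved by letting the safeguard $\bar\eta$ grow with $t$.
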